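# Simultaneous discount factor elicitation via shared reward modification

Claude

*Autonomous unpublished manuscript*

**Abstract**
An observer who controls the rewards of a Markov decision process can learn an agent's discount factor by moving the points at which its optimal policy changes. The reward tuning method of Tasdighi Kalat, Sankaranarayanan, and Trivedi moves two such points per stage. This paper determines how far the approach can be taken when the dynamics are fixed and known, and $n$ optimal agents face the same rewards and reveal their full policies. For almost all dynamics with $N\ge2$ states and $M\ge2$ actions, we show that any $NM-2$ discount factors can be made isolated indifference points of one reward function, and that almost no $NM-1$ can. For almost all dynamics and $n\ge NM-2$ independent uniform discount factors, locating all of them within $\varepsilon$, with any fixed probability in $(0,1)$, takes $n\log_2(1/\varepsilon)/(NM-2)+O(1)$ stages. The lower bound follows from an independence property of ties, and the matching strategy from the Alexandrov–Fenchel inequality. For arbitrary dynamics, a stage yields $O(N^2M\log M)$ bits near almost every population, and we construct dynamics that attain this order.

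**Keywords** Discount factor · Markov decision process · Active elicitation · Lower bounds · Mixed volumes

## 1 Introduction

The optimal policy of a Markov decision process (MDP) depends on the discount factor, so an agent's behavior carries information about its patience. Tasdighi Kalat, Sankaranarayanan, and Trivedi [13] turn this dependence into an *elicitation game*. An observer keeps the transition probabilities fixed, modifies the rewards, and watches the agent respond. Their tuning step places two indifference points inside the current range of discount factors, with the aim of cutting it into thirds.

Their traffic example, in which a penalty on one road redirects agents according to their patience, points to a further question. A toll is seen by every driver. If it is tuned to the discount factor of one driver, it will usually present the others with choices whose outcomes are already known. Treating $n$ drivers in turn takes about $n\log_3(1/\varepsilon)$ stages to reach precision $\varepsilon$. To do much better, the observer needs rewards that bring many drivers close to indifference at once.

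**How many indifference points can be moved?** With $N$ states and $M$ actions there are $NM$ rewards. Adding a constant or multiplying by a positive number changes no decision, which leaves $NM-2$ parameters. This count settles neither direction. The indifference equations are linear in the rewards, but a solution is useful only if the tied policies are *optimal* for the agents concerned. Conversely, one parameter might control many ties, and a joint response can take $M^{Nn}$ values. We show that the count is nevertheless exact for almost all dynamics, and that exceptional dynamics exceed it by a factor of order $N\log M$.

**Contributions.** Throughout, the dynamics are known and agents reveal an exactly optimal policy at each stage.

1. **Prescribing indifference points.** For almost all dynamics, any $NM-2$ distinct points of $(0,1)$ are isolated indifference points of some reward (Theorem 2). Almost no tuple of $NM-1$ points has this property (Lemma 3).
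2. **The exact number of stages.** Suppose the rewards range over a family with $d$ degrees of freedom (Definition 2), and $n\ge d$. For almost all dynamics, and in all small enough cubes near almost every population, learning $b$ more bits of every discount factor takes exactly $\lceil nb/d\rceil$ stages (Theorems 1 and 3). Corollary 1 gives the global version for unrestricted rewards and a uniformly random population.
3. **Exceptional dynamics.** For all dynamics, a stage yields at most $(NM-2)N\log_2M$ bits near almost every population (Theorem 4). Explicit dynamics attain this order for large populations (Theorem 5).

**Organization.** Section 2 reviews related work and Sect. 3 defines the problem. Section 4 proves the lower bound, and Sect. 5 gives the matching strategy. Section 6 treats exceptional dynamics.

## 2 Related work

**Optimal policy regions.** Smallwood [12] and Hordijk, Dekker, and Kallenberg [7] compute the optimal policies of a given MDP over the whole range of discount factors. The inverse result closest to Theorem 2 is due to Grand-Clément and Petrik [6, Theorem 3.6]. They use polynomial interpolation on a specially built chain to prescribe about one switching point per state. Theorem 2 prescribes $NM-2$ indifference points in almost any given dynamics. Our Lemma 2(b) is a version of their interpolation argument.

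**Discount factor elicitation.** The elicitation game, and the idea of relocating indifference points by solving for rewards, come from [13]. That work considers one agent and gives no lower bound on the number of stages. Agents with different discount factors in a common MDP appear in inverse reinforcement learning [15] and in welfare optimization [1]. In those settings the rewards are not chosen as queries.

**Common prices.** Bei et al. [3] learn buyers' utilities from aggregate demand at posted prices. Hsu et al. [8] show that generic valuations limit the indifferences induced by minimal equilibrium prices. Lemma 3 is similar in spirit, but our agents cannot be perturbed independently, since they share the dynamics and differ in one number. Baldwin and Klemperer [2] study prices at which several agents are indifferent through tropical intersections and mixed volumes. We use the same connection. The additional difficulty here is to exclude intersections that carry no information, and for this we use an equality criterion for mixed volumes [4, Proposition 3.2].

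**Repeated folding.** Parametric linear programs can have exponentially many breakpoints [9], and layered networks produce exponentially many pieces by repeatedly folding an interval [14]. Theorem 5 uses this familiar device. Its purpose is to let order $NM$ agents share one such device, each at a separately chosen location.

## 3 Problem definition

Let $S$ and $A$ be sets of $N\ge2$ states and $M\ge2$ actions, and let $E=S\times A$. We write $s_e$ for the state of a pair $e\in E$. The *dynamics* $P$ assign to each $e$ a probability row vector $P_e$ on $S$. A *reward* is a vector $q\in\mathbb R^E$ of expected immediate rewards. Discount factors lie in $(0,1)$. "Almost every" refers to Lebesgue measure, which for dynamics is taken on the product of the probability simplices.

We identify a policy $\pi:S\to A$ with its graph in $E$. Its value is $v_\pi=(I-\gamma P_\pi)^{-1}q_\pi$. The optimal value $v=v(q,\gamma)$ is the unique solution of

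$$v(s)=\max_{a}\bigl(q(s,a)+\gamma P_{(s,a)}v\bigr),\tag{1}$$

and is continuous in $(q,\gamma)$ [10]. Let $T(q,\gamma)$ be the set of pairs attaining these maxima. A policy is optimal exactly when it is contained in $T(q,\gamma)$. The number of *ties* is

$$\kappa(q,\gamma)=|T(q,\gamma)|-N,$$

and $\gamma$ is an *indifference point* of $q$ if $\kappa(q,\gamma)\ge1$.

For $e\notin\pi$, let $\pi^e$ be the policy obtained from $\pi$ by switching to $e$. Let $\delta_s$ denote the unit row vector at $s$. The *advantage* of $e$ is

$$F_{\pi,e}(\gamma;q)=q(e)+\gamma P_ev_\pi-v_\pi(s_e).$$

It is rational in $\gamma$, linear in $q$, and zero for constant $q$. A policy is optimal exactly when none of its advantages is positive. Subtracting the equations for the two values gives

$$v_{\pi^e}-v_\pi=F_{\pi,e}(\gamma;q)\,(I-\gamma P_{\pi^e})^{-1}\delta_{s_e}^{\top}.\tag{2}$$

The vector multiplying $F_{\pi,e}$ is nonnegative and nonzero.

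### 3.1 Flat rewards and regular dynamics

**Definition 1**
A reward $q$ is *flat* if $\bar q(s)=\max_aq(s,a)$ is the same at every state.

**Lemma 1**
*(a) For each $\gamma$, the vector $v(q,\gamma)$ is constant if and only if $q$ is flat. For flat $q$, the set $T(q,\gamma)$ does not depend on $\gamma$.*

*(b) If $q$ is not flat and $\gamma\ne\gamma'$, then $\gamma v(q,\gamma)-\gamma'v(q,\gamma')$ is not constant.*

*Proof*
(a) If $v$ is constant, then (1) gives $\bar q=(1-\gamma)v$. If $\bar q$ is constant, then $\bar q/(1-\gamma)$ solves (1), and $T(q,\gamma)=\{e:q(e)=\bar q(s_e)\}$.

(b) Call the two value vectors $v$ and $v'$. If $\gamma v-\gamma'v'$ is constant, then so is $v-v'$, by (1). Hence $(\gamma-\gamma')v$ is constant, and $q$ is flat. □

Flat rewards can thus create many ties while revealing nothing.

For $e\notin\pi$, put $\Delta P=P_e-P_{(s_e,\pi(s_e))}$. We call $P$ *regular* if all transition probabilities are positive and, for every $\pi$ and $e\notin\pi$, the vectors $\Delta P\,P_\pi^{j}$ with $0\le j\le N-2$ are linearly independent.

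**Lemma 2**
*Almost every $P$ is regular. For regular $P$ the following hold.*

*(a) If $q$ is not constant, some $F_{\pi,e}(\cdot\,;q)$ is not identically zero. If $q$ is not flat and $\pi$ is optimal for some discount factor, then $F_{\pi,e}(\cdot\,;q)\not\equiv0$ for every $e\notin\pi$. In particular, a non-flat reward has finitely many indifference points.*

*(b) For fixed $\pi$ and $e\notin\pi$, the functions $\det(I-\gamma P_\pi)F_{\pi,e}(\gamma;q)/(1-\gamma)$, for $q\in\mathbb R^E$, are exactly the polynomials of degree at most $N-1$. Each $F_{\pi,e}(\cdot\,;q)$ is bounded on $(0,1)$.*

*Proof*
For given $\pi$ and $e$, independence is the nonvanishing of a Gram determinant, which is a polynomial in $P$. This polynomial is nonzero when $\pi$ follows a cycle through all states and $e$ is a self-loop. Indeed, the vectors are then $\delta_{s_e+j}-\delta_{s_e+j+1}$, with indices modulo $N$. Hence almost every $P$ is regular.

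(a) We have

$$F_{\pi,e}(\gamma;q)=q(e)-q_\pi(s_e)+\sum_{j\ge0}\gamma^{j+1}\Delta P\,P_\pi^jq_\pi .$$

By regularity, the vectors $\Delta P\,P_\pi^j$ span the row vectors with zero sum. So this function vanishes identically only if $q$ is constant on $\pi\cup\{e\}$. Any two pairs lie in a set of this form, which proves the first claim. If $\pi$ is optimal and $q_\pi$ is constant, then $q$ is flat by Lemma 1(a), which proves the second. Every indifference point is a zero of an advantage of a policy optimal there, which gives the third.

(b) Since $P_\pi$ is positive and $\Delta P$ has zero sum, $\Delta P\,P_\pi^j$ decays geometrically. Thus $F_{\pi,e}$ is bounded. By Cramer's rule, $\det(I-\gamma P_\pi)F_{\pi,e}$ is a polynomial of degree at most $N$, and boundedness forces it to vanish at $1$. We obtain a linear map from $\mathbb R^{\pi\cup\{e\}}$, of dimension $N+1$, to the polynomials of degree at most $N-1$. Its kernel consists of the constants, so it is onto. □

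### 3.2 Elicitation with shared rewards

**Definition 2**
A *reward family* $Q\subseteq\mathbb R^E$ is either a linear subspace that contains a non-flat reward, or an affine subspace that contains no flat reward. Put $L=\operatorname{span}(Q\cup\{\mathbf 1\})$. The family has $d=\dim L-2$ *degrees of freedom*. We assume $d\ge1$.

Unrestricted rewards have $d=NM-2$, and rewards that depend only on the state have $d=N-2$. If $k$ specified rewards are tunable and the rest are frozen, we obtain a family with $d=k$, provided two states without tunable pairs have different values of $\bar q$.

Let $W=L\cap\mathbf 1^\perp$, which has dimension $d+1$, and let $\Pi$ be the orthogonal projection onto $W$. Every member of

$$Q^+=\{\alpha q+\beta\mathbf 1:q\in Q,\ \alpha>0,\ \beta\in\mathbb R\}$$

induces the same behavior as a member of $Q$. In the linear case, $Q^+=L$. In the affine case, $\Pi Q$ spans $W$ and avoids $0$, so it is a hyperplane $\{u\in W:\langle z_0,u\rangle=1\}$ with $z_0\in W$. Then $Q^+=\{q\in L:\langle z_0,q\rangle>0\}$. In both cases $Q^+$ is open in $L$.

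**Problem 1 (Simultaneous Elicitation)**
A *population* is an unknown vector $(\gamma_1,\dots,\gamma_n)\in(0,1)^n$. At each stage the observer, who knows $P$ and all earlier responses, announces one reward $q\in Q$. Each agent $i$ reveals an optimal policy for $(q,\gamma_i)$. The observer must finally give, for every $i$, an interval of length at most $\varepsilon$ containing $\gamma_i$.

Agents break ties by a fixed order on policies. Our strategies work under any tie-breaking. For a closed axis-parallel cube $X\subset(0,1)^n$ of side $\lambda$, let $J(X,b)$ be the least number of stages that achieves $\varepsilon=2^{-b}\lambda$ for every population in $X$.

Suppose no reward in $Q$ produces more than $B$ joint responses on $X$. Then a strategy with $J$ stages has at most $B^J$ transcripts on $X$, and so

$$\operatorname{vol}\{\text{populations in }X\text{ on which it succeeds}\}\le B^J\varepsilon^n.\tag{3}$$

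**Example 1**
Let $S=A=\{0,1\}$, where action $a$ leads to state $a$. Take $q(s,0)=s$, $q(0,1)=-\frac13$, and $q(1,1)=\frac59$. The optimal policy is $[0,0]$ on $(0,\frac13)$, $[1,0]$ on $(\frac13,\frac12)$, and $[1,1]$ on $(\frac12,1)$. A single agent can give three responses. Two agents, one near $\frac13$ and one near $\frac12$, can give $4=2^{NM-2}$ joint responses.

We use the following standard facts about semialgebraic sets [5]. Sets defined by first-order formulas over the reals are semialgebraic, and those of positive measure have interior points. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset. Projection and closure do not increase dimension, and a set with finite fibers over a $d$-dimensional base has dimension at most $d$.

## 4 Limits of reward modification

We first show that, for almost all dynamics, every tie uses up one degree of freedom. Let $B_\gamma$ be the $E\times S$ matrix with rows $\delta_{s_e}-\gamma P_e$. For a set $T\subseteq E$ that contains a policy, define

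$$C(T,\gamma)=\{c\in\mathbb R^E:\operatorname{supp}c\subseteq T,\ c^\top B_\gamma=0\}.$$

The rows belonging to a policy are independent, so $\dim C(T,\gamma)=|T|-N$. If $T=\pi\cup\{e\}$, this space is spanned by the coefficient vector of $F_{\pi,e}(\gamma;\cdot)$.

**Lemma 3**
*Fix $Q$ and $n\ge1$. For almost every $(P,\gamma_1,\dots,\gamma_n)$, every non-flat $q\in L$ has the following two properties.*

*(a) If $c_i\in C(T(q,\gamma_i),\gamma_i)$ and $\sum_ic_i$ is orthogonal to $L$, then every $c_i$ is zero.*

*(b) $\sum_i\kappa(q,\gamma_i)\le d$.*

*Proof*
(a) We may assume that $P$ is positive and the $\gamma_i$ are distinct. Fix sets $T_1,\dots,T_n\subseteq E$, each containing a policy. Call $(c_i)\in\prod_iC(T_i,\gamma_i)$ a *relation* if $\sum_ic_i\perp L$. Let $Z$ be the set of $(P,\gamma_1,\dots,\gamma_n)$ for which there is a nonzero relation and also a non-flat $q\in L$ with $T(q,\gamma_i)=T_i$ for all $i$. There are finitely many choices of the $T_i$, so it suffices to show that $Z$ is null.

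Suppose it is not. Since $Z$ is semialgebraic, it contains an open set on which $q$ can be chosen as a $C^1$ function of $(P,\gamma_1,\dots,\gamma_n)$. The vectors $v_i=v(q,\gamma_i)$ are then $C^1$ too, being the values of fixed policies contained in the $T_i$. On this open set,

$$(B_{\gamma_i}v_i)(f)=q(f)\qquad(f\in T_i).\tag{4}$$

Fix a point of the set. By Lemma 1, the vectors $\gamma_iv_i$ and their pairwise differences are nonconstant. We can therefore choose a row vector $\xi$ with zero sum such that the numbers $x_i=\gamma_i\xi v_i$ are nonzero and distinct.

For $e\in E$, move $P_e$ in direction $\xi$, keeping the other rows and the discount factors fixed. Differentiating (4) gives

$$(B_{\gamma_i}\dot v_i)(f)-x_i\,\mathbb 1[f=e]=\dot q(f)\qquad(f\in T_i),$$

where $\dot q\in L$. Let $(c_i)$ be any relation. Multiply by $c_i(f)$ and sum over $f$ and $i$. The first term disappears because $c_i^\top B_{\gamma_i}=0$, and we get

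$$-\sum_ix_ic_i(e)=\Bigl\langle\sum_ic_i,\dot q\Bigr\rangle=0.$$

Since $e$ was arbitrary, $\sum_ix_ic_i=0$. In particular, $(x_ic_i)$ is again a relation. Repeating the argument gives $\sum_ix_i^jc_i=0$ for $j=1,\dots,n$. The Vandermonde matrix $(x_i^j)$ is invertible, so every $c_i$ is zero. This contradicts the definition of $Z$.

(b) Every $c\in C(T(q,\gamma_i),\gamma_i)$ is orthogonal to $q$, by (4). It is also orthogonal to $\mathbf 1$, since $B_\gamma\mathbf 1=(1-\gamma)\mathbf 1$. By (a), the product of these spaces embeds in the space of linear functionals on $L$ that vanish at $q$ and $\mathbf 1$. That space has dimension $d$. □

An observer needs only to place indifference points *near* the agents, and may use unbounded rewards to do so. The next theorem covers these possibilities.

**Theorem 1**
*Fix a reward family with $d$ degrees of freedom and $n\ge1$. For almost every $P$, almost every population has a neighborhood $U$ on which no reward in the family produces more than $2^d$ joint responses. Consequently, $J(X,b)\ge nb/d$ for every cube $X\subseteq U$.*

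*Proof*
Let $(P,\gamma_1,\dots,\gamma_n)$ satisfy Lemma 3. For small $\rho>0$, put

$$T_i^\rho(q)=\bigcup_{|\gamma-\gamma_i|\le\rho}T(q,\gamma).$$

We claim that for some $\rho>0$, every non-flat $q\in L$ satisfies

$$\sum_i\bigl(|T_i^\rho(q)|-N\bigr)\le d.\tag{5}$$

Otherwise, take non-flat rewards $q^t\in L$ that violate (5) for radii $\rho_t\to0$. Scale and shift them so that $\min_s\bar q^{\,t}(s)=0$ and $\max_s\bar q^{\,t}(s)=1$. Pass to a subsequence along which the sets $T_i=T_i^{\rho_t}(q^t)$ are constant and each coordinate of $q^t$ converges in $[-\infty,1]$. Let $G$ be the set of pairs with finite limits, and let $y\in\mathbb R^G$ be the vector of these limits. Every state has a pair in $G$.

Fix $\gamma_{\max}$ with $\max_i\gamma_i<\gamma_{\max}<1$, and put $H=1/(1-\gamma_{\max})$. For a reward normalized as above and $\gamma\le\gamma_{\max}$, all optimal values lie in $[0,H]$. A pair with reward below $-H$ is therefore never optimal.

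The restrictions to $G$ of members of $L$ form a closed subspace, so this subspace contains $y$. Let $R$ be a linear right inverse of the restriction map. For one sufficiently large $t$, set

$$q=q^t+R\bigl(y-q^t|_G\bigr)\in L.$$

This reward equals $y$ on $G$ and is below $-H$ elsewhere. It has the same normalization, so it is not flat. For $\gamma\le\gamma_{\max}$, deleting the pairs outside $G$ changes neither the optimal values nor the optimal pairs of $q$, or of $q^t$ for large $t$. Continuity of the optimal value in the restricted MDP now gives $T_i\subseteq T(q,\gamma_i)$ for all $i$. This contradicts Lemma 3(b) and proves (5).

Let $U=\prod_i(\gamma_i-\rho,\gamma_i+\rho)$. A set with $t_s\ge1$ pairs at each state $s$ contains $\prod_st_s\le2^{\sum_s(t_s-1)}$ policies. So by (5), a non-flat reward produces at most $2^d$ joint responses on $U$. A flat reward produces one, by Lemma 1(a). Finally, (3) gives $2^{dJ}2^{-nb}\ge1$ for every strategy that succeeds on all of $X$. □

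With $Q=\mathbb R^E$, the bound covers every way of choosing which rewards to edit, including that of [13].

## 5 Active elicitation

We now show that all $d$ degrees of freedom can be used at once.

**Solution outline.** Each discount factor determines a polytope of occupancy measures. A reward makes an agent indifferent if the face of this polytope that it maximizes has more than one point. A positive mixed volume supplies a reward that does this for $d$ polytopes together. That reward might be flat, and we use the Alexandrov–Fenchel inequality to find one that is not. We then show that the resulting indifference points are almost always true switches, which can be moved independently.

### 5.1 Prescribing indifference points

For a convex polytope $K\subset W$, let $h_K(u)=\max_{x\in K}\langle u,x\rangle$, and let $K^u$ be the face attaining this maximum. The mixed volume $V$ of $d+1$ polytopes in $W$ has the following properties [11, Sects. 5.1 and 7.3]; see also [4, Sect. 2].

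- **(V1)** It is symmetric, nonnegative, and monotone under inclusion, and $V(K,\dots,K)=\operatorname{vol}K$.
- **(V2)** It is positive if and only if the polytopes contain segments, one each, with linearly independent directions. Equivalently, for every $j$, the Minkowski sum of any $j$ of them has dimension at least $j$.
- **(V3)** We have $(d+1)V(K_1,\dots,K_d,K)=\sum_{\|u\|=1}h_K(u)\sigma(u)$, where the *weight* $\sigma(u)\ge0$ is the $d$-dimensional mixed volume of $K_1^u,\dots,K_d^u$. Only finitely many weights are nonzero. If $\sigma(u)>0$, none of these faces is a point.
- **(V4)** For any list $\mathcal K$ of $d-1$ polytopes, $V(K,K',\mathcal K)^2\ge V(K,K,\mathcal K)\,V(K',K',\mathcal K)$ (Alexandrov–Fenchel).

**Theorem 2**
*Let $P$ be regular and let $Q$ have $d$ degrees of freedom. For almost every $(\gamma_1,\dots,\gamma_d)$, some non-flat $q\in Q$ has all the $\gamma_i$ as indifference points. If $Q=\mathbb R^E$, this holds for every tuple of $d=NM-2$ distinct points.*

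*Proof*
Let $\mu$ be the uniform distribution on $S$. The occupancy measure of $\pi$ is the probability vector $x_\pi\in\mathbb R^E$ defined by $\langle q,x_\pi\rangle=(1-\gamma)\mu v_\pi$ for all $q$. Put

$$D(\gamma)=\Pi\operatorname{conv}\{x_\pi:\pi\text{ a policy}\},\qquad D_i=D(\gamma_i).$$

Let $\Sigma$ be the image under $\Pi$ of the probability simplex on $E$. It contains each $D_i$. It is full-dimensional in $W$, because every nonzero $u\in W$ is nonconstant.

For $u\in W$ we have $h_{D_i}(u)=(1-\gamma_i)\mu v(u,\gamma_i)$ and $h_\Sigma(u)=\max_eu(e)$. Every entry of $(1-\gamma_i)v(u,\gamma_i)$ is at most $\max_eu(e)$. So Lemma 1(a) and its proof give

$$h_{D_i}(u)\le h_\Sigma(u),\quad\text{with equality if and only if }u\text{ is flat}.\tag{6}$$

Since $\mu$ is positive, any policy that maximizes $\mu v_\pi$ is optimal. Hence $\gamma_i$ is an indifference point of $u$ whenever $D_i^u$ is not a point. It therefore suffices to find a non-flat $u\in Q^+\cap W$ that has positive weight for $(D_1,\dots,D_d)$.

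*Step 1: independent segments.* In the affine case take $z_0$ as in Sect. 3.2. In the linear case take any nonzero $z_0\in W$. We claim that for almost every tuple there are segments in $D_1,\dots,D_d$ whose directions, together with $z_0$, are independent.

Suppose that directions $z_0,\dots,z_{j-1}$ have been found, with $j\le d$. Choose a nonzero $u\in W$ orthogonal to them. By Lemma 2(a) and (2), the functional $\langle u,\cdot\rangle$ is nonconstant on $D(\gamma_j)$ for all but finitely many $\gamma_j$. For these values the list can be extended. Induction and Fubini's theorem prove the claim.

*Step 2: affine families.* By Step 1 and (V2), $V(D_1,\dots,D_d,[0,z_0])>0$. The support function of the segment $[0,z_0]$ is $\max(0,\langle z_0,u\rangle)$. So by (V3), some $u$ of positive weight has $\langle z_0,u\rangle>0$. It lies in $Q^+$, which contains no flat reward.

*Step 3: linear families.* Filling the remaining arguments with copies of $\Sigma$, define

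$$V_j=V(D_1,\dots,D_j,\Sigma,\dots,\Sigma)\quad(0\le j\le d),$$

$$V_j'=V(D_1,\dots,D_j,D_j,\Sigma,\dots,\Sigma)\quad(1\le j\le d).$$

By (V1), (V2), and Step 1, we have $V_0\ge\dots\ge V_d>0$. Let $\sigma_j$ be the weights of the $d$-tuple $(D_1,\dots,D_j,\Sigma,\dots,\Sigma)$. For $1\le j\le d$, property (V3) gives

$$(d+1)(V_j-V_j')=\sum_u\bigl(h_\Sigma(u)-h_{D_j}(u)\bigr)\sigma_j(u),\tag{7}$$

$$(d+1)(V_{j-1}-V_j)=\sum_u\bigl(h_\Sigma(u)-h_{D_j}(u)\bigr)\sigma_{j-1}(u).\tag{8}$$

Suppose that $\sigma_j$ is supported on flat rewards, for some $j\ge1$. Then $V'_j=V_j$ by (6) and (7). By (V4),

$$V_j^2\ge V_j'V_{j-1}=V_jV_{j-1}.$$

Since $V_{j-1}\ge V_j>0$, this forces $V_{j-1}=V_j$. By (6) and (8), $\sigma_{j-1}$ is also supported on flat rewards.

Thus, if $\sigma_d$ were supported on flat rewards, descending induction would give

$$V_d'=V_d=\dots=V_0=\operatorname{vol}\Sigma.$$

On the other hand, $V_d'\le\operatorname{vol}D$ for $D=\operatorname{conv}(D_1\cup\dots\cup D_d)$. The space $W$ contains a non-flat reward, so (6) shows that $D$ is a proper closed subset of $\Sigma$. Hence $\operatorname{vol}D<\operatorname{vol}\Sigma$, a contradiction. Some non-flat $u\in W\subseteq Q^+$ therefore has positive weight.

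*Step 4: unrestricted rewards.* Step 3 used the choice of tuple only to obtain $V_d>0$. Let $Q=\mathbb R^E$ and let the $\gamma_i$ be distinct. We check the dimension condition in (V2), which is clear for subfamilies containing $\Sigma$.

If $u\in W$ is constant on $D(\gamma)$, then every policy is optimal for $(u,\gamma)$. So $u$ lies in the range of $B_\gamma$, and all its advantages vanish at $\gamma$. The range of $B_\gamma$ meets $W$ in dimension $N-1$. Hence $\dim D(\gamma)\ge N(M-1)\ge N$, which handles sums of at most $N$ of the $D_i$.

If $u$ is constant on more than $N$ of the $D_i$, all its advantages vanish identically by Lemma 2(b). Then $u=0$ by Lemma 2(a). So larger sums are full-dimensional. □

These indifference points are isolated, by Lemma 2(a). By Lemma 3(b), for almost every $P$ the number $d$ cannot be replaced by $d+1$.

### 5.2 Simultaneous bisection

**Lemma 4**
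*For almost every $(P,\gamma_1,\dots,\gamma_d)$ there are open intervals $U_i\ni\gamma_i$ and policies $\pi_i^-\ne\pi_i^+$ with the following property. For every $\theta\in\prod_iU_i$ there is a reward in $Q$ under which, for each $i$ and $\gamma\in U_i$, the unique optimal policy is $\pi_i^-$ if $\gamma<\theta_i$ and $\pi_i^+$ if $\gamma>\theta_i$.*

*Proof*
Take $q$ from Theorem 2. By Lemma 3(b), each $\gamma_i$ has exactly one tie, so $T(q,\gamma_i)=\pi_i\cup\{e_i\}$ for some $\pi_i$ and $e_i$. Write $F_i=F_{\pi_i,e_i}$. By Lemma 3(a), the functionals $F_i(\gamma_i;\cdot)$ are independent on $L$. They vanish on constants, so their common kernel in $W$ is the line through $\Pi q$.

We first show that, outside a further null set, $\partial_\gamma F_i(\gamma_i;q)\ne0$ for every such $q$ and every $i$. The set where this fails is semialgebraic. By Fubini's theorem it suffices to fix $P$, all the $\pi_j$ and $e_j$, the index $i$, and the $\gamma_j$ with $j\ne i$, and to show that only finitely many $\gamma_i$ fail.

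If any $\gamma_i$ fails, the $d-1$ fixed functionals are independent, and their common kernel in $W$ is a plane. Choose a basis $u_1,u_2$ of it, and put $f_l=F_i(\cdot\,;u_l)$. At a failing $\gamma_i$, the nonzero vector $\Pi q$ gives a nontrivial combination of $f_1,f_2$ that vanishes together with its derivative. So $\gamma_i$ is a zero of $f_1f_2'-f_1'f_2$.

If this rational function were identically zero, $f_1$ and $f_2$ would be linearly dependent. Some nonzero $u$ in the plane would then have $F_i(\cdot\,;u)\equiv0$. This $u$ would lie in the common kernel of all $d$ functionals, and so be a multiple of $\Pi q$. That gives $F_i(\cdot\,;q)\equiv0$, contrary to Lemma 2(a). Hence only finitely many $\gamma_i$ fail.

Now let $q(\theta)$ be the orthogonal projection of $q$ onto

$$\{r\in L:F_i(\theta_i;r)=0\text{ for }i=1,\dots,d\}.\tag{9}$$

Near $\theta=(\gamma_1,\dots,\gamma_d)$ these equations have constant rank. So $q(\theta)$ is continuous there, and it equals $q$ at that point. If the $U_i$ are small enough, then for all $\theta\in\prod_jU_j$ and $\gamma\in U_i$:

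- $q(\theta)\in Q^+$;
- $T(q(\theta),\gamma)\subseteq\pi_i\cup\{e_i\}$, because the other pairs remain strictly suboptimal;
- $\partial_\gamma F_i(\gamma;q(\theta))$ has a fixed nonzero sign.

Thus $F_i(\cdot\,;q(\theta))$ has exactly one zero in $U_i$, at $\theta_i$, and changes sign there. By (2), this sign decides which of $\pi_i$ and $\pi_i^{e_i}$ is optimal. □

**Theorem 3**
*Fix a reward family with $d$ degrees of freedom and $n\ge d$. For almost every $P$, almost every population has a neighborhood $U$ such that*

$$J(X,b)=\left\lceil\frac{nb}{d}\right\rceil$$

*for every cube $X\subseteq U$ and every integer $b\ge1$.*

*Proof*
Choose a box $U$ small enough for Theorem 1, and for Lemma 4 applied to every set of $d$ agents. Theorem 1 gives the lower bound.

For the upper bound, keep one closed interval per agent, starting with the sides of $X$. At each stage:

1. Select the next $d$ agents in cyclic order. They are distinct because $n\ge d$.
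2. Let $\theta$ list the midpoints of their intervals, and announce the reward from Lemma 4.
3. For each selected agent, keep the lower half of its interval if it plays $\pi_i^-$, and the upper half otherwise.

An agent exactly at a midpoint lies in both halves, so the intervals remain correct. After $\lceil nb/d\rceil$ stages, each has been halved at least $b$ times. □

For unrestricted rewards, no initial knowledge of the population is needed.

**Corollary 1**
*Let $Q=\mathbb R^E$, $n\ge NM-2$, and $0<p<1$. Let the discount factors be independent and uniform on $(0,1)$. For almost every $P$, the least number of stages that solves Problem 1 with probability at least $p$ is*

$$\frac{n\log_2(1/\varepsilon)}{NM-2}+O(1)\qquad(\varepsilon\to0).$$

*The bounded term may depend on $P$, $n$, and $p$. The lower bound also holds for randomized observers.*

*Proof*
Call a closed dyadic cube *good* if it lies in a neighborhood from Theorem 3. For a large enough $b_0$, the good cubes of side $2^{-b_0}$ have total volume at least $\max(p,1-p/2)$.

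For the lower bound, a strategy with success probability at least $p$ must succeed on volume at least $p/2$ within these cubes. By Theorem 1 and (3),

$$p/2\le2^{nb_0}\,2^{dJ}\varepsilon^n .$$

Averaging extends this inequality to randomized strategies.

For the upper bound, we first construct a test that compares a discount factor with any given $\theta\in(0,1)$. Fix $\pi$ and $e\notin\pi$. By Lemma 2(b), we can choose rewards on $\pi\cup\{e\}$ so that $F_{\pi,e}$ has the sign of $\gamma-\theta$. By the boundedness in that lemma, we can make all other rewards so low that their advantages against both $\pi$ and $\pi^e$ are negative throughout $(0,1)$. An agent then plays $\pi$ below $\theta$ and $\pi^e$ above it.

Using $nb_0$ such tests, find a dyadic cube of side $2^{-b_0}$ containing the population. It is good with probability at least $p$. In that case, finish with Theorem 3. □

## 6 Exceptional dynamics

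For special dynamics Lemma 3 can fail, since one parameter may control many ties. The number of *agents* from whom a stage can learn remains bounded.

**Theorem 4**
*Fix arbitrary dynamics, a reward family with $d$ degrees of freedom, and $n\ge1$. Almost every population has a neighborhood $U$ on which no reward in the family produces more than $M^{Nd}$ joint responses. Consequently, for every cube $X\subseteq U$,*

$$J(X,b)\ge\frac{nb}{dN\log_2M}.$$

*Proof*
The claim is immediate for $n\le d$, so let $n>d$. Call $\gamma$ *critical* for $q$ if it is a zero of some $F_{\pi,e}(\cdot\,;q)$ that is not identically zero. Each reward has finitely many critical points. These are unchanged by shifts and positive scaling, and a constant reward has none.

Consider the tuples $(u,\gamma_1,\dots,\gamma_{d+1})$ in which $u$ is a unit vector of $W$ and every $\gamma_i$ is critical for $u$. They form a semialgebraic set with finite fibers over a $d$-dimensional sphere. The closure $Y$ of its projection to the last $d+1$ coordinates has dimension at most $d$, and is therefore null.

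Almost every population thus lies in an open box $U$ none of whose projections to $d+1$ coordinates meets $Y$. For any $q\in L$, at most $d$ sides of $U$ contain a critical point. On every other side, all advantages have constant sign or vanish identically, so the agent's response is constant. This leaves at most $(M^N)^d$ joint responses, and (3) completes the proof. □

For unrestricted rewards, this bound of $O(N^2M\log M)$ bits per stage has the right order.

**Theorem 5**
*Let $m\ge1$ and $M\ge2$, and put $K=m(M-1)$ and $R=(2M-1)^m$. There are dynamics with $N=5m+6$ states and $M$ actions for which, with unrestricted rewards and any $0<\varepsilon<1$, Problem 1 can be solved for every population in*

$$\lceil n/K\rceil\,\lceil\log_R(1/\varepsilon)\rceil$$

*stages. Distinct actions at a state have distinct transition distributions.*

*Proof*
Take $k\le K$ closed intervals in $[0,1]$ with disjoint interiors, common length $\lambda$, and centers $\theta_1<\dots<\theta_k$. We give fixed dynamics, and a reward depending on these intervals, such that every agent known to lie in one of them reveals a part containing it, out of $R$ equal parts. This suffices. Starting from $[0,1]$, process the agents in groups of at most $K$. After $j$ sweeps, each agent is located in a cell of the common grid of spacing $R^{-j}$.

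*States.* There are three auxiliary states $z,y,y'$, along with $m$ positive and $m$ negative *selectors*. There are also layers $j=0,\dots,m$, each with three states $x_j^{-1},x_j^0,x_j^{1}$.

At the auxiliary states and in layer $0$ we specify one action. The other actions at these six states receive arbitrary distributions, distinct from each other and from the specified one, and very negative rewards. The specified MDP is acyclic apart from a zero-reward loop at $z$, so its values are bounded uniformly in $\gamma$. The extra actions can therefore be made strictly suboptimal for every $\gamma$.

State $z$ loops with reward $0$. States $y$ and $y'$ move to $z$, with rewards $1$ and $\lambda/(mM)$ respectively.

*Selectors.* Action $a\in\{0,\dots,M-1\}$ moves to $y$ with probability $a/M$, and otherwise to $z$. Given thresholds $\tau_1\le\dots\le\tau_{M-1}$, assign it the reward $-(\tau_1+\dots+\tau_a)/M$. The selector then has value $\frac1M\sum_l(\gamma-\tau_l)_+$, where $x_+=\max(x,0)$.

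Let $\varphi(\gamma)=(-1)^{i-1}(\gamma-\theta_i)$, where $\theta_i$ is a center nearest to $\gamma$. On $[0,1]$,

$$\varphi(\gamma)+\theta_1=(\gamma-0)_++2\sum_{i=1}^{k-1}(-1)^i\Bigl(\gamma-\frac{\theta_i+\theta_{i+1}}2\Bigr)_+ .$$

Counted with multiplicity, there are at most $k$ terms of each sign. Distribute their thresholds among the selectors of that sign, and set unused thresholds to $1$. Then add $(\lambda/2-\theta_1)/(mM)$ to all rewards at positive selectors. The average values $g^+$ and $g^-$ of the positive and negative selectors now satisfy

$$g^+-g^-=\frac{\varphi(\gamma)+\lambda/2}{mM}.$$

*Layer 0.* All specified actions in the layers have reward $0$. With probability $\frac12$, state $x_0^0$ moves to a uniformly chosen positive selector, and states $x_0^{\pm1}$ move to a uniformly chosen negative selector. With the remaining probability, $x_0^1$ moves to $y'$ and the other two move to $z$. The values of $x_0^{-1},x_0^0,x_0^1$ have the form

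$$\alpha_j,\qquad\alpha_j+\beta_jt_j,\qquad\alpha_j+\beta_j\tag{10}$$

with $j=0$, where $\beta_0=\gamma\lambda/(2mM)>0$ and $t_0=\varphi(\gamma)/\lambda+\frac12$. On each of the $k$ intervals, $t_0$ is a known affine bijection onto $[0,1]$.

*Later layers.* Let $h=1/(2M-1)$. Label the actions at $x_j^{\pm1}$ by the $M$ even multiples of $h$ in $[0,1]$, and those at $x_j^0$ by the $M$ odd multiples. At $x_j^\nu$, action $w$ moves to $x_{j-1}^0$ with probability $2w/5$, to $x_{j-1}^1$ with probability $(2-w^2+\nu h^2)/5$, and otherwise to $x_{j-1}^{-1}$. The first two probabilities are nonnegative and sum to at most $\frac45$.

Suppose layer $j-1$ has the form (10), with $\beta_{j-1}>0$ and $t=t_{j-1}\in[0,1]$. The value of action $w$ at $x_j^\nu$ is

$$\gamma\alpha_{j-1}+\frac{\gamma\beta_{j-1}}5\bigl(t^2+2+\nu h^2-(t-w)^2\bigr).$$

So the agent chooses a label nearest to $t$. Its choices $w_j$ at $x_j^{-1}$ and $w_j'$ at $x_j^0$ are adjacent multiples of $h$, with $t$ between them, even when there is a tie. Layer $j$ therefore has the form (10), with $\beta_j=2\gamma\beta_{j-1}h^2/5>0$ and

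$$t_j=\frac{h^2+(t-w_j)^2-(t-w_j')^2}{2h^2}=\frac{|t-w_j|}{h}\in[0,1].$$

Equivalently, $t_{j-1}=w_j+(w_j'-w_j)t_j$. Composing these $m$ observed affine maps places $t_0$ in a known cell of the grid of spacing $h^m=1/R$. This places $\gamma$ in a known one of the $R$ equal parts of its interval. □

For $n\ge K$ and $\varepsilon\to0$, this strategy gains at least

$$\tfrac12m^2(M-1)\log_2(2M-1)=\Omega(N^2M\log M)$$

bits per stage asymptotically. For large $m$ this exceeds $NM-2$, so the restriction to almost all dynamics in Theorem 1 is necessary.

## 7 Conclusion

Reward tuning can relocate $NM-2$ indifference points at once in almost all dynamics, and in general no more. For almost all dynamics and almost all populations of at least $NM-2$ agents, the same number is the optimal local rate of elicitation in bits per stage. With specially chosen dynamics, the best rate for large populations has order $N^2M\log M$.

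Three questions remain open. First, our results count stages rather than computation. Once a reward from Theorem 2 is known for each group of agents, a stage requires only the linear system (9), but we give no efficient method for finding that reward. Second, we do not know whether the rate $NM-2$ can be attained on the null set of populations excluded in Theorem 3. Third, our strategies rely on exact optimality, and the corresponding rates for noisy agents are unknown to us.
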